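# Optimal polynomial-time probability estimation for large-margin classifiers

Claude

*Autonomous unpublished manuscript*

## SUMMARY

A class probability can be bracketed by a sequence of weighted classifiers, without specifying a link function. This article determines how accurately it can be estimated, with and without a limit on computing time, when the only assumption is that every weighted Bayes rule is linear with a margin. A one-pass bracketing algorithm is shown to converge at dimension-free rates. Under the learning with errors assumption, no polynomial-time procedure improves on these rates by any power of the sample size, although the minimax rates, which are also derived, are polynomially faster. For a hard margin $\gamma$, the minimax rates of classification and of probability estimation are $(\gamma^2n)^{-1/2}$ and $(\gamma^2n)^{-1/3}$, whereas in polynomial time both are $(\gamma^3n)^{-1/3}$. In that case classification is easier than probability estimation only for procedures that cannot be computed efficiently.

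*Some key words:* Bracketing; Computational lower bound; High dimension; Learning with errors; Minimax rate; Weighting.

## 1. INTRODUCTION

Large-margin methods are motivated by the view that locating a decision boundary is easier than estimating a class probability. Wang, Shen & Liu (2008) showed how to recover the probability from boundaries: train a weighted classifier for each cost $\pi$ on a grid, and find the cost at which the predicted label changes. In their theoretical example the rates of classification and probability estimation are $n^{-1}$ and $n^{-1/2}$, up to logarithms. Langford & Zadrozny (2005) gave a related reduction, and extensions include those of Wu et al. (2010) and Zeng & Zhang (2023).

Let $(X_t,Y_t)$, $t=1,\ldots,n$, be independent copies of $(X,Y)\in\mathbb R^d\times\{-1,1\}$, and let $p(x)=\mathrm{pr}(Y=1\mid X=x)$. Bracketing is attractive in high dimensions because it appears to need only that each rule $\mathrm{sign}\{p(x)-\pi\}$ be a large-margin linear classifier. The existing theory does not supply a feasible procedure under this assumption. For the hinge loss it requires the function class to approximate the sign function itself, and for $\psi$-learning it requires the global minimum of a nonconvex criterion.

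Efficient procedures are known for monotone single-index models, in which all the boundaries are parallel (Kalai, 2004; Kalai & Sastry, 2009; Kakade et al., 2011; Hu et al., 2024). If only the boundary at $\pi=1/2$ is linear, efficient procedures attain an error close to the largest noise rate (Diakonikolas et al., 2019; Chandrasekaran et al., 2025), but approaching the Bayes error is cryptographically hard (Diakonikolas et al., 2022). The bracketing model lies between these cases, and we know of no previous determination of its computational limits.

In this article we find its optimal rates for probability estimation and for classification, both among all procedures and among polynomial-time procedures; see Table 1. The main result is the polynomial-time lower bound in Theorem 3. Gaps between statistical and computational rates are known in other problems (Berthet & Rigollet, 2013; Daniely et al., 2013; Blanc et al., 2025). The difficulty here is that the model can be learned efficiently, so that a hard distribution has to remain hard almost exactly up to the sample size at which our algorithm learns it.

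Section 2 gives the model and the algorithm, §3 constructs the hard distributions, and §4 states the optimal rates. Proofs are in the Appendix.

## 2. ESTIMATION

### 2.1. *Large margins at every level*

Throughout, $\|X\|\le1$ in the Euclidean norm, $U=(Y+1)/2$, $I(\cdot)$ is the indicator function and $\mathrm{sign}(0)=1$. An intercept is represented by a constant coordinate of $X$. We write $\|\hat p-p\|_r$ for the $L_r$-distance under the distribution of $X$. With $\bar g=\mathrm{sign}(2p-1)$ the Bayes rule, the excess error of a classifier $g$ is
$$e(g)=E\big[\,|2p(X)-1|\,I\{g(X)\ne\bar g(X)\}\big].$$

*Assumption 1.* (Margin.) Let $0\le a\le1$ and $0<\gamma\le1/2$. For every $\pi\in[0,1]$ there is a vector $w_\pi$ with $\|w_\pi\|\le1$ such that, almost surely,
$$\{p(X)-\pi\}\,w_\pi^{\mathrm T}X\ \ge\ \gamma\,|p(X)-\pi|^{1+a}.\tag{1}$$

No relation is imposed among the vectors $w_\pi$. When $a=0$, every weighted Bayes rule has hard margin $\gamma$. When $a>0$, the margin may vanish as $p(x)$ approaches $\pi$.

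The case $a=1$ covers several familiar models. Suppose that $X=2^{-1/2}(1,X')$ and $p=u(w^{\mathrm T}X')$, where $\|w\|\le1$ and $u$ is nondecreasing with Lipschitz constant $\Lambda\ge1$, as in the sigmoid model of Platt (1999). Then (1) holds with $\gamma=1/(2\Lambda)$. Nonparallel boundaries arise if $p(x)=u^{\mathrm T}x/v^{\mathrm T}x$ for vectors with $\|u\|,\|v\|\le1/2$ and $v^{\mathrm T}X\ge\gamma$; here $w_\pi=u-\pi v$.

### 2.2. *Estimation*

Take a grid $0=\pi_0<\cdots<\pi_m=1$. Let $h_j$ be the piecewise linear function on $[0,1]$ that equals one at $\pi_j$ and zero at the other grid points. Given linear classifiers $v=(v_0,\ldots,v_m)$, define the bracketed value $q(v,x)$ as follows. If $v_0^{\mathrm T}x\le0$, it is 0. Otherwise, if $v_m^{\mathrm T}x>0$, it is 1. In the remaining case, bisection finds a $j$ with $v_j^{\mathrm T}x>0\ge v_{j+1}^{\mathrm T}x$, and $q(v,x)$ is the zero in $(\pi_j,\pi_{j+1}]$ of $q\mapsto\sum_i h_i(q)v_i^{\mathrm T}x$. The signs need not be monotone in $j$.

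The classifiers are trained jointly, each observation updating only the two that currently bracket it.

ALGORITHM 1.

*Step 1.* Set $v_0=\cdots=v_m=0$.

*Step 2.* For $t=1,\ldots,n$, let $q_t(\cdot)=q(v,\cdot)$, and then replace each $v_j$ by
$$v_j+h_j\{q_t(X_t)\}\{U_t-q_t(X_t)\}X_t.$$

*Step 3.* Return $\hat p=n^{-1}\sum_tq_t$ and the majority vote $\hat g$ of the classifiers $\mathrm{sign}(q_t-1/2)$.

For $m=O(n)$, training takes $O(nd\log n)$ operations, within a logarithmic factor of one pass of a single perceptron. Evaluation at a new $x$ takes $O\{n(d+\log n)\}$ operations, by replaying the updates on the scalars $v_j^{\mathrm T}x$. Only inner products are used, so a kernel may be substituted.

LEMMA 1. *For any fixed vectors $u_0,\ldots,u_m$, and $X$ independent of the sample,*
$$n^{-1}\sum_{t=1}^nE\Big[\{p(X)-q_t(X)\}\sum_jh_j\{q_t(X)\}u_j^{\mathrm T}X\Big]\le\Big(n^{-1}\sum_j\|u_j\|^2\Big)^{1/2}.$$

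The update and Lemma 1 are instances of defensive forecasting (Vovk et al., 2005), with interpolation as in Kakade & Foster (2008). The lemma is a form of multicalibration (Hébert-Johnson et al., 2018), which is known to imply accuracy under a weak learning condition (Globus-Harris et al., 2023). Inequality (1) supplies such a condition, as monotonicity of the link does in Kalai (2004).

### 2.3. *Choice of grid*

A uniform grid suits probability estimation. For classification we use the points $1/2\pm r_i$, where, for some $0<\delta\le1/2$,
$$r_0=0,\qquad r_{i+1}=\min\{1/2,\ r_i+\gamma\delta(\delta+r_i)^a\},\tag{2}$$
and the recursion stops on reaching $1/2$.

THEOREM 1. *Suppose that (1) holds at the grid points and that $N=\gamma^3n\ge1$.*

(i) *If $\pi_j=j/m$ with $m=\lceil n^{1/3}\rceil$, then $E\|\hat p-p\|_{1+a}^{1+a}\le3N^{-1/3}$.*

(ii) *If the grid is given by (2) with $2\delta=N^{-1/\max(3,\,2+3a)}$, then $Ee(\hat g)\le C\delta$ for $a\ne1/3$, and $Ee(\hat g)\le C\delta\{\log(2/\delta)\}^{1/2}$ for $a=1/3$. The constant $C$ depends only on $a$.*

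The estimator in (i) requires no knowledge of $a$ or $\gamma$, and neither bound involves $d$.

## 3. DISTRIBUTIONS THAT ARE HARD TO LEARN

### 3.1. *Preamble*

A procedure is a possibly randomized map from the sample and a new input to a prediction. It is polynomial-time if this map can be computed in time polynomial in $n$ and $d$. There is no restriction on the form of the fitted function. As usual, real numbers are handled to polynomially many binary digits.

*Assumption 2.* (Learning with errors.) Let the key $s$ be uniform on $\{0,1\}^\kappa$. Given $s$, consider independent samples $(y,\ \varepsilon-s^{\mathrm T}y\bmod1)$, with $y$ uniform on $[0,1)^\kappa$ and $\varepsilon\sim N(0,\beta^2)$ independent of $y$. For every constant $c$, all sufficiently large $\kappa$ and all $\beta\ge\kappa^{-c}$, no circuit of size $\kappa^c$ distinguishes these samples from independent uniform points of $[0,1)^{\kappa+1}$ with advantage greater than $\kappa^{-c}$.

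This is a standard form of the assumption of Regev (2009), on which lattice cryptography is based. Diakonikolas et al. (2022) derive the version with keys in $\{-1,1\}^\kappa$ from the classical one, using Micciancio (2018) and Gupte et al. (2022). The map $(y,u)\mapsto(2y,u-\sum_iy_i)\bmod1$ converts that version to ours. They assume subexponential hardness, whereas we need only polynomial hardness.

Let $\phi$ be the convolution of the standard Laplace density with the uniform density on $(-1/2,1/2)$. It is symmetric and log-concave, $\log\phi$ has Lipschitz constant one, and $\sum_{i\in\mathbb Z}\phi(u+i)=1$ for all $u$. For $v\in\mathbb R^{\kappa+1}$ put
$$\Phi(v)=\prod_{i=1}^{\kappa+1}\phi(v_i),\qquad\ell_s(v)=\sum_{i=1}^\kappa s_iv_i+v_{\kappa+1}.$$
Define a distribution $\mathcal L_s(\alpha)$ by drawing $v_1,\ldots,v_\kappa$ independently from $\phi$, and then drawing $v_{\kappa+1}$ from the set $\mathbb Z+\alpha-\sum_{i\le\kappa}s_iv_i$ with probabilities $\phi(v_{\kappa+1})$. Thus $\ell_s(v)\in\mathbb Z+\alpha$.

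We shall use the following conversion. Given a point $(y,u)$ and a real $\alpha$, add to each coordinate $x$ of $(y,u+\alpha)$ an independent integer, equal to $i$ with probability $\phi(x+i)$. A sample from Assumption 2 becomes a draw from $\mathcal L_s(\alpha+\varepsilon)$. A uniform point becomes a draw from $\Phi$, whatever the value of $\alpha$.

### 3.2. *Construction*

Fix $0<\theta\le1$. Let an amplitude $A\ge1/n$, a mass $0<\mu\le1$ and an integer $B\ge1$ depend on $n$ in such a way that
$$AB\le\frac1{20},\qquad\gamma(AB)^a\le n^{-\theta},\qquad n^{1+\theta}\gamma^3A^{2+3a}\mu^3\le B\le n^{1/2}\gamma A^a\mu.\tag{3}$$
Set
$$\kappa=\lceil n^{\theta/100}\rceil,\quad\beta=n^{-4},\quad\rho=\gamma A^a\kappa^{16},\quad\Delta=A\mu\rho\kappa^6,\quad M=\Big\lfloor\frac A{9\kappa^3\Delta}\Big\rfloor.$$
There are $BM$ groups, numbered $G=HM+J$ with $0\le H<B$ and $0\le J<M$. Group $G$ has the offset
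$$\nu_G=1/2+3AH+A/3+(3J+1)\kappa^3\Delta.$$
The distribution is indexed by a common key $s$ and group keys $s_0,\ldots,s_{BM-1}$, all in $\{0,1\}^\kappa$. Given the keys, an input is generated in three stages.

First, draw the following independently: a uniform $G$; a variable $\sigma$ equal to $-1,0,1$ with probabilities $\mu/2,1-\mu,\mu/2$; a variable $\tau$ with density proportional to $\exp(-\kappa^5|\tau|)$; and $\varepsilon,\varepsilon'\sim N(0,\beta^2)$. Draw $V^0\sim\mathcal L_s(\rho\sigma+\varepsilon)$, and put
$$V=\exp(\tau)V^0,\qquad k=\ell_s(V^0)-\rho\sigma-\varepsilon\in\mathbb Z,$$
$$S=\sigma I(k=0),\qquad R=I(k\ne0)\,E(\sigma\mid V,k,\varepsilon).$$

Secondly, draw $W\sim\mathcal L_{s_G}(\varepsilon'-AR/\Delta)$, and put
$$K=\ell_{s_G}(W)-\varepsilon'+AR/\Delta\in\mathbb Z.$$

Thirdly, embed the group numbers in the smallest set $\{0,\ldots,2^l-1\}$ containing them, and let $D(G)$ be the vector indicating which dyadic subintervals contain $G$. It has fewer than $4BM$ coordinates and squared norm $O(\log n)$. The indicator that $G$ lies in any given interval is a linear function of $D(G)$, with coefficients of squared norm $O(\log n)$. The input is
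$$X=\big(2^{-1/2},\ \kappa^{-6}D(G)\otimes(1,V)\otimes(1,V)\otimes(1,W)\big).\tag{4}$$

Let $\Omega$ be the event that $\|V^0\|_\infty,\|W\|_\infty\le\kappa$, $|\tau|\le\kappa^{-4}$ and $|\varepsilon|,|\varepsilon'|\le n^{-3}$. The distribution $P_{\mathbf s}$, where $\mathbf s$ denotes all the keys, is obtained by conditioning on $\Omega$ and taking $U=1$ with probability
$$p=\nu_G+AS+\Delta K=\nu_G+A(S+R)+\Delta\ell_{s_G}(W)-\Delta\varepsilon'.\tag{5}$$

LEMMA 2. *Under (3), for all large $n$ and all keys, $P_{\mathbf s}$ has inputs of dimension at most $n$ and norm at most one, and satisfies Assumption 1.*

LEMMA 3. *Under (3) and Assumption 2, let $\chi$ be a polynomial-time procedure with values in $[-1,1]$. Draw the keys independently and uniformly, train $\chi$ on $n$ observations from $P_{\mathbf s}$, and let $(X,S)$ come from a further observation. Then $|E\{\chi(X)S\}|\le\mu\kappa^{-2}$ for all large $n$.*

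The two expressions in (5) explain the two lemmas. The jump $AS$ is concealed by a much smaller residual $AR$, because $S+R$ is a conditional mean of the encrypted variable $\sigma$. Randomly rescaled lattice samples with polynomial features were used for such concealment by Diakonikolas et al. (2022). However, $R$ has complicated level sets, so this device alone does not give Assumption 1.

The second key absorbs $R$ into the rounding of a linear function to the integer $K$, which makes every level set a half-space. The price is the term $\Delta\ell_{s_G}(W)$, which discloses information about $s_G$. The disclosure is harmless until a group has about $\Delta^{-2}$ observations, and there is room for about $AB/\Delta$ groups with disjoint ranges of $p$. The product of these two numbers produces the cube in the sample size.

## 4. ASYMPTOTIC THEORY

Let $\gamma=n^{-b}/2$, where $0\le b<1/3$ and $a+b>0$, and let $d\ge n$ be polynomial in $n$. Risks are maximized over all distributions satisfying Assumption 1. We call $r_n$ the optimal rate for a family of procedures if some member has risk $O(r_n\log n)$ and, for every $\eta>0$, each member has risk at least $n^{-\eta}r_n$ for all large $n$.

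Table 1. *Optimal rates under Assumption 1*

| Risk | All procedures | Polynomial-time procedures |
|---|---|---|
| $E\lVert\hat p-p\rVert_1$ | $(\gamma^2n)^{-1/(3+2a)}$ | $(\gamma^3n)^{-1/(3+3a)}$ |
| $E\lVert\hat p-p\rVert_2^2$ | $(\gamma^2n)^{-2/(3+2a)}$ | $(\gamma^3n)^{-1/3}$ |
| $Ee(\hat g)$ | $(\gamma^2n)^{-1/(2+2a)}$ | $(\gamma^3n)^{-1/\max(3,\,2+3a)}$ |

THEOREM 2. *The optimal rates among all procedures are those in the middle column of Table 1.*

THEOREM 3. *Under Assumption 2, the optimal rates among polynomial-time procedures are those in the last column of Table 1, and Algorithm 1 attains them.*

In every row the two rates differ by a power of $n$. For example, with $a=1$ and fixed $\gamma$, the $L_1$-rate changes from $n^{-1/5}$ to $n^{-1/6}$. Some complexity assumption is unavoidable, since the procedures of Theorem 2 run in polynomial space. For multicalibration itself a cube-root rate is necessary even with unlimited computation (Collina et al., 2026). In the present problem, by Theorem 2, the slower rates are due to computation alone.

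For $a=0$, all three polynomial-time rates equal $\gamma^{-1}n^{-1/3}$. This remains true under the strongest low-noise condition, which would ordinarily give classification a rate of order $n^{-1}$.

COROLLARY 1. *Let $a=0$ and $0<b<1/3$, suppose that Assumption 2 holds, and consider only distributions with $|p(X)-1/2|\ge1/60$ almost surely.*

(i) *Under Assumption 1, some classifier has excess error $O\{(\gamma^2n)^{-1}\log n\}$, but the optimal polynomial-time rate is $\gamma^{-1}n^{-1/3}$ for both classification and probability estimation.*

(ii) *If (1) is required only at $\pi=1/2$, then there is no $\eta>0$ for which a polynomial-time classifier has maximal excess error $O(n^{-\eta})$.*

Part (ii) is a large-margin counterpart of the result of Diakonikolas et al. (2022). Comparison with part (i) shows that it is the margins at the other levels that permit efficient classification at a polynomial rate. Under hard margins, an optimal efficient way to classify is therefore to bracket the whole class probability.

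## APPENDIX

### *Proofs*

*Proof of Lemma 1.* Write $q=q_t(X_t)$ and $F=\sum_jh_j(q)v_j^{\mathrm T}X_t$, evaluated before the update. Either $F=0$, or $q=0$ and $F\le0$, or $q=1$ and $F>0$. In each case $(U_t-q)F\le0$. The update therefore increases $\sum_j\|v_j\|^2$ by
$$2(U_t-q)F+(U_t-q)^2\|X_t\|^2\sum_jh_j(q)^2\le1.$$
For the final vectors, the Cauchy–Schwarz inequality gives
$$\sum_t\{U_t-q_t(X_t)\}\sum_jh_j\{q_t(X_t)\}u_j^{\mathrm T}X_t=\sum_ju_j^{\mathrm T}v_j\le\Big(n\sum_j\|u_j\|^2\Big)^{1/2}.$$
Take expectations, using the independence of $q_t$ and $(X_t,U_t)$. ∎

*Proof of Theorem 1.* Write $p-q=(p-\pi_j)+(\pi_j-q)$. By (1) and $|w_{\pi_j}^{\mathrm T}X|\le1$,
$$(p-q)w_{\pi_j}^{\mathrm T}X\ge\gamma|p-\pi_j|^{1+a}-|q-\pi_j|.\tag{A1}$$

For (i), average (A1) with weights $h_j(q)$. Since $\sum_jh_j(q)\pi_j=q$, Jensen's inequality bounds the average below by $\gamma|p-q|^{1+a}-1/(2m)$. Lemma 1 and convexity then give
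$$\gamma E\|\hat p-p\|_{1+a}^{1+a}\le\{(m+1)/n\}^{1/2}+1/(2m)\le3n^{-1/3}.$$

For (ii), put $c(r)=(\delta+r)^{-a}$ and $c_j=c(|\pi_j-1/2|)$. By (2), $c_j|q-\pi_j|\le\gamma\delta$ whenever $h_j(q)>0$. Suppose that $|p-1/2|\ge\delta$ and that $\mathrm{sign}(q-1/2)\ne\bar g$. Since $1/2$ is a grid point, every $j$ with $h_j(q)>0$ satisfies
$$|p-\pi_j|=|p-1/2|+|\pi_j-1/2|,$$
and hence $c_j|p-\pi_j|^{1+a}\ge|p-1/2|$. Apply Lemma 1 with $u_j=c_jw_{\pi_j}$, and use (A1). The majority is wrong only if at least half of the votes are wrong, so
$$Ee(\hat g)\le2\delta+4\Big\{\delta+\gamma^{-1}\Big(n^{-1}\sum_jc_j^2\Big)^{1/2}\Big\}.$$

The intervals $[r_i,r_i+\gamma\delta/c(r_i))$ with $r_i<1/2$ are disjoint subsets of $[0,1]$. Each has length at most $\delta$, so $c\ge c(r_i)/2$ on it. Consequently
$$\sum_jc_j^2\le4\sum_{r_i<1/2}c(r_i)^2\le\frac{32}{\gamma\delta}\int_0^1(\delta+r)^{-3a}\,dr.$$
The integral is $O(1)$, $O\{\log(2/\delta)\}$ or $O(\delta^{1-3a})$ according as $a<1/3$, $a=1/3$ or $a>1/3$. Substituting the value of $\delta$ proves (ii). ∎

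*Proof of Lemma 2.* For large $n$ we have $\kappa^{77}\le n^\theta$, and (3) implies
$$n^{-1/2}\le\rho\le\kappa^{-10},\qquad\mu\ge n^{-1/2},\qquad M\ge(18\mu\rho\kappa^9)^{-1}\ge1,\qquad BM\le n^{1/2}.\tag{A2}$$
The dimension of (4) is at most $1+4BM(\kappa+2)^3\le n$. On $\Omega$ the tensor product has norm at most $8\kappa^5$, so $\|X\|\le1$. Write $z=\ell_s(V)$. The input determines $(G,V,W)$, and by Lemma A1 below it determines $S$ and $K$ once the keys are fixed. Thus (5) is the class probability.

Since $|K|<\kappa^3$ and $3M\kappa^3\Delta\le A/3$,
$$p\in1/2+3AH+AS+[A/3,\,2A/3].\tag{A3}$$
In particular, $p$ lies in the interval $\Pi_H=1/2+3AH+[-A,2A]$. For fixed $H$, it is strictly increasing in $(S,J,K)$ under the lexicographic order.

If $\pi$ lies outside $\Pi_0\cup\cdots\cup\Pi_{B-1}$, then $w_\pi=\pm(1,0,\ldots,0)$ satisfies (1). Now let $\pi\in\Pi_i$, and consider first the inputs with $H=i$. There is a triple $(S_0,J_0,K_0)$, with $S_0\in\{-1,0,1\}$, $0\le J_0<M$ and $|K_0|\le\kappa^3$, such that $p>\pi$ exactly when $(S,J,K)>(S_0,J_0,K_0)$. Put
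$$\xi=I(J>J_0)-I(J<J_0)+I(J=J_0)\{\ell_{s_{iM+J_0}}(W)-K_0-1/2\}.$$
By Lemma A1, $1/4\le|\xi|\le3\kappa^3$, and $\xi>0$ exactly when $(J,K)>(J_0,K_0)$. Let $\xi'=\xi$ if $S_0=0$ and $\xi'=-S_0$ otherwise, and define
$$f=z-\rho S_0+\frac{\rho\xi}{6\kappa^3}+20z^2\xi'.$$

If $k\ne0$, then $S=0$, so $p>\pi$ exactly when $\xi'>0$. Also $|z|\ge1/2$, so the modulus of the last term of $f$ exceeds that of the remainder by at least $5z^2-|z|-2\rho\ge1/2$. If $k=0$, then
$$f=\rho(S-S_0)+\frac{\rho\xi}{6\kappa^3}+O(\rho\kappa^{-4}),$$
and the middle term has modulus between $\rho/(24\kappa^3)$ and $\rho/2$. In both cases $f>0$ exactly when $p>\pi$, and $|f|\ge\rho\kappa^{-4}$.

For general inputs let $F=I(H>i)-I(H<i)+I(H=i)f$. This is a sum of a bounded number of products of an interval indicator in $G$, a polynomial of degree at most two in $z$, and an affine function of $W$. The coefficient vectors of these factors have norms $O\{(\log n)^{1/2}\}$, $O(\kappa)$ and $O(\kappa^3)$. Hence, for large $n$, $\kappa^{-11}F=w_\pi^{\mathrm T}X$ for a vector with $\|w_\pi\|\le1$.

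It remains to check the margin. If $H=i$, then $|p-\pi|\le3A$ and $|w_\pi^{\mathrm T}X|\ge\rho\kappa^{-15}\ge\gamma(3A)^a$. Otherwise $|p-\pi|\le3AB$ and $|w_\pi^{\mathrm T}X|=\kappa^{-11}\ge\gamma(3AB)^a$, by (3). This proves (1). ∎

*Proof of Lemma 3.* We remove the group keys from the inputs one at a time, and then remove the common key.

For $j=0,\ldots,BM$, define an experiment $\mathcal E_j$ with uniform keys, $n$ training observations and a test observation numbered $n+1$. It differs from §3.2 in three ways. There is no conditioning on $\Omega$. In groups $G<j$, the vector $W$ is drawn independently from $\Phi$. The training labels have probability
$$\nu_G+A(S+R)+\Delta\bar z,\qquad\bar z=\ell_{s_G}(W)\,I(\|W\|_\infty\le\kappa).\tag{A4}$$
Since $|S+R|\le1$ and $|\bar z|\le\kappa^3$, this lies in $[1/4,3/4]$. Put $T=\chi(X_{n+1})\sigma_{n+1}$, with $\chi=0$ if any input has norm greater than one. Write $E_j$ for expectation in $\mathcal E_j$.

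We first show that
$$|E_jT-E_{j+1}T|\le3n^{-2}\tag{A5}$$
uniformly in $j$. Modify both experiments by omitting the term $\Delta\bar z$ from (A4) in group $j$, and call the results the reference experiments. In each case the likelihood ratio of the original experiment to its reference is $\prod_{t\le n}(1+\zeta_t)$, where
$$\zeta_t=I(G_t=j)\frac{\Delta\bar z_t(U_t-p_t)}{p_t(1-p_t)},\qquad p_t=\nu_{G_t}+A(S_t+R_t).$$
In either reference experiment, given the keys, the $\zeta_t$ are independent with mean zero. By (A2) and (3),
$$nE(\zeta_t^2\mid\mathbf s)\le\frac{6n\Delta^2\kappa^6}{BM}\le\frac{108\,n\gamma^3A^{2+3a}\mu^3\kappa^{75}}B\le\kappa^{-1}.\tag{A6}$$

We truncate the likelihood ratio as in the low-degree method (Kunisky et al., 2019), although no conjecture about that method is used. Let $r=\lceil400/\theta\rceil$, a constant, and put
$$Q=\sum_{\mathcal T\subset\{1,\ldots,n\},\ |\mathcal T|\le r}\ \prod_{t\in\mathcal T}\zeta_t.$$
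Products over distinct sets are orthogonal. In either reference experiment, (A6) therefore gives
$$E\Big\{\prod_t(1+\zeta_t)-Q\Big\}^2\le\sum_{l>r}\frac{\kappa^{-l}}{l!}\le\kappa^{-r}\le n^{-4}.$$
Since $|T|\le1$, each of $E_jT$ and $E_{j+1}T$ is within $n^{-2}$ of the expectation of $TQ$ in the corresponding reference experiment.

Each $\zeta_t$ is an affine function of the bits $s_{j,1},\ldots,s_{j,\kappa}$ of $s_j$, with coefficients whose moduli sum to at most one. Therefore
$$Q=\sum_{\mathcal S\subset\{1,\ldots,\kappa\},\ |\mathcal S|\le r}Q_{\mathcal S}\prod_{l\in\mathcal S}s_{j,l},$$
where $|Q_{\mathcal S}|\le(n+1)^r$ and $Q_{\mathcal S}$ is computable in polynomial time from $(G_t,W_t,U_t,p_t)_{t\le n}$. In either reference experiment,
$$E(TQ)=\sum_{|\mathcal S|\le r}2^{-|\mathcal S|}E\big(TQ_{\mathcal S}\mid s_{j,l}=1\text{ for all }l\in\mathcal S\big).\tag{A7}$$

Fix $\mathcal S$, and take an instance of the testing problem in Assumption 2 of dimension $\kappa-|\mathcal S|$. To each sample add uniform coordinates at the positions in $\mathcal S$, and subtract their sum from the last coordinate. Keyed samples become samples whose key is uniform subject to the condition in (A7), while uniform points remain uniform.

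Now simulate the experiment, choosing all keys other than $s_j$ ourselves, and obtaining the vectors $W$ of group $j$ by the conversion of §3.1 with $\alpha=-AR/\Delta$. Here $R$ is computable from $s$ and the simulated variables, by the explicit posterior in the proof of Lemma A1. The labels of the reference experiments do not require $s_j$. Thus keyed samples produce the first reference experiment, and uniform points produce the second.

Accept with probability $\{1+TQ_{\mathcal S}/(n+1)^r\}/2$. This is a polynomial-size test, and $n$ is polynomial in $\kappa$. By Assumption 2, the conditional expectations in (A7) for the two reference experiments differ by less than any fixed power of $1/n$, uniformly in $j$ and $\mathcal S$. There are at most $(\kappa+1)^r$ terms, so (A5) follows.

Next consider $\mathcal E_{BM}$, in which all vectors $W$ are independent draws from $\Phi$. Given the keys, the definitions imply
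$$E(\sigma\mid V,k,\varepsilon,S)=S+R.\tag{A8}$$
Hence $E(\sigma\mid V)=E(S+R\mid V)$, and replacing $S+R$ by $\sigma$ in (A4) leaves the distribution of $T$ unchanged. After this replacement, $s$ and $\varepsilon$ are needed only to draw $V^0\sim\mathcal L_s(\rho\sigma+\varepsilon)$. By Assumption 2 and the conversion, drawing every $V^0$ from $\Phi$ instead changes $ET$ by at most $n^{-2}$. But then $\sigma_{n+1}$ has mean zero and is independent of $\chi(X_{n+1})$. Thus $|E_{BM}T|\le n^{-2}$, and summing (A5) gives $|E_0T|=O(n^{-3/2})$.

In $\mathcal E_0$, given the keys and $(V,k,\varepsilon,S)$, the pair $(G,W)$ is independent of $\sigma$. By (A8), $E_0T=E_0\{\chi(X)(S+R)\}$. Lemma A1 now gives
$$|E_0\{\chi(X)S\}|\le8\mu\rho\kappa^5+O(n^{-3/2}).$$
Finally, (5) and (A4) differ by at most $n^{-3}$ on $\Omega$. The experiment of the lemma is therefore within total variation distance $O(n^{-2})$ of $\mathcal E_0$, and (A2) completes the proof. ∎

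*Proof of Theorem 2.* For the upper bounds we use the construction of experts due to Ben-David et al. (2009). Fix $\pi$ and $0<\delta\le1$, and let $L=(\gamma\delta^a)^{-2}$. The inputs with $|p(X_t)-\pi|\ge\delta$, labelled by $\mathrm{sign}\{p(X_t)-\pi\}$, are separated with margin $\gamma\delta^a$. The perceptron makes at most $L$ updates on them (Novikoff, 1962).

An expert is a list of at most $L$ times $i$, each with a sign $y_i$. At a listed time it predicts the listed sign. At any other time $t$ it predicts the sign of $\sum y_iX_i^{\mathrm T}x$, summed over listed $i<t$. There are at most $(2n+1)^L$ experts. One of them, determined by $X_1,\ldots,X_n$ alone, predicts $\mathrm{sign}\{p(X_t)-\pi\}$ whenever $|p(X_t)-\pi|\ge\delta$.

For probability estimation let $\delta=1/m$. A composite expert consists of one expert for each level $j/m$, $j=1,\ldots,m$, and predicts the proportion of positive signs. Some composite expert, depending only on the inputs, is within $2\delta$ of $p(X_t)$ for every $t$. For squared loss, exponential weighting has regret at most twice the logarithm of the number of experts (Cesa-Bianchi & Lugosi, 2006, §3.3). The average $\tilde p$ of its $n$ successive prediction functions therefore satisfies
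$$E\|\tilde p-p\|_2^2\le4\delta^2+2mL\log(2n+1)/n.$$
The choice $m=\lceil(\gamma^2n)^{1/(3+2a)}\rceil$ gives the first two upper bounds.

For classification use the experts at $\pi=1/2$. Let $x_t(f)\in\{-1,0,1\}$ be the zero-one loss of expert $f$ at time $t$ minus that of $\bar g$. Let $\omega_t$ be the probability weights proportional to $\exp\{-\delta\sum_{i<t}x_i(f)\}$; they do not depend on $\bar g$. For the distinguished expert $f^*$, the inequality $1-u\le-\log u$ and telescoping give
$$\sum_t\sum_f\omega_t(f)[1-\exp\{-\delta x_t(f)\}]\le L\log(2n+1)+\delta\sum_tx_t(f^*).$$
When $f$ disagrees with $\bar g$ at $X_t$, the conditional mean of the square bracket is
$$|2p-1|\sinh\delta-(\cosh\delta-1)\ge\delta(|2p-1|-\delta).$$
Let $\tilde g$ be the prediction function at time $t$ of an expert drawn from $\omega_t$, with $t$ uniform. Then
$$E\big[(|2p-1|-\delta)I(\tilde g\ne\bar g)\big]\le\frac{L\log(2n+1)}{\delta n}+2\delta\,\mathrm{pr}(|p-1/2|<\delta).\tag{A9}$$
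The choice $\delta=(\gamma^2n)^{-1/(2+2a)}$ gives the third upper bound.

For the lower bounds, fix a small $\lambda>0$. For probability estimation take
$$A=(\gamma^2n^{1+2\lambda})^{-1/(3+2a)},\qquad B=\lfloor n^{-\lambda}/A\rfloor,$$
and for classification take $A=(\gamma^2n^{1+\lambda})^{-1/(2+2a)}$ and $B=1$. In both cases $AB\le n^{-\lambda}$. Now put $L=\lfloor(72\gamma^2A^{2a})^{-1}\rfloor$, which tends to infinity. Then $nA^2/(BL)=O(n^{-\lambda})$ and $BL=o(n)$.

Let $(H,l)$ be uniform on $\{0,\ldots,B-1\}\times\{1,\ldots,L\}$. With orthonormal vectors $u_{Hl}$, unknown signs $\omega_{Hl}$ and the dyadic vector $D(H)$, set
$$X=\Big(2^{-1/2},\ \frac{D(H)}{2\|D(H)\|},\ \frac{u_{Hl}}2\Big),\qquad p=\frac12+3AH+A\omega_{Hl}.$$
Define $\Pi_i$ as after (A3). Levels outside their union are handled by the intercept. For $\pi\in\Pi_i$, choose the second block of $w_\pi$, of norm at most $2^{-1/2}$, to contribute $c\{I(H>i)-I(H<i)\}/\log n$ for a constant $c>0$. Give the third block entries $\pm(2L)^{-1/2}$, with the signs of $p-\pi$, when $H=i$, and zero otherwise. The margins are $(8L)^{-1/2}\ge\gamma(3A)^a$ when $H=i$, and $c/\log n\ge\gamma(3AB)^a$ otherwise. Thus Assumption 1 holds.

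Changing one sign changes the distribution of the sample by a Kullback–Leibler divergence $O\{nA^2/(BL)\}=o(1)$. For uniformly random signs, any estimate of a given sign is therefore wrong with probability at least $1/4$. The three risks are accordingly at least $A/4$, $A^2/4$ and $A/2$, with the appropriate choice of $A$. Since $\lambda$ is arbitrarily small, the theorem follows. ∎

*Proof of Theorem 3.* The upper bounds follow from Theorem 1, because $\|\hat p-p\|_1\le\|\hat p-p\|_{1+a}$ and $|\hat p-p|^2\le|\hat p-p|^{1+a}$. The grid (2) has $O(\gamma^{-1}\delta^{-1-a})=O(n^{2/3})$ points, so the procedures are polynomial-time.

For the lower bounds, suppose that (3) holds, pad the inputs with zeros to dimension $d$, and average over the keys. By Lemma 2, the average risk bounds the maximal risk from below.

Given a polynomial-time estimator $\tilde p$, let $\chi$ be $(\tilde p-\nu_G)/A$ truncated to $[-1,1]$. Since $|p-\nu_G-AS|\le A/9$, we have $|\tilde p-p|\ge A(8/9-\chi S)$ when $S\ne0$. Lemmas 3 and A1 give
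$$E\{|\tilde p-p|I(S\ne0)\}\ge A\,\mathrm{pr}(S\ne0)/2,\qquad\mathrm{pr}(S\ne0)\ge2\mu/\kappa.$$
With the Cauchy–Schwarz inequality, this yields
$$E\|\tilde p-p\|_1\ge A\mu/\kappa,\qquad E\|\tilde p-p\|_2^2\ge A^2\mu/(2\kappa).\tag{A10}$$

If $B=1$, then (A3) shows that $|p-1/2|\ge A/3$, and that $\bar g=-1$ exactly when $S=-1$. Given a polynomial-time classifier $\tilde g$, put $\chi=I(\tilde g=-1)$. Then $\mathrm{pr}(\tilde g\ne\bar g)\ge\mathrm{pr}(S=-1)+E(\chi S)\ge\mu/(2\kappa)$, so that
$$Ee(\tilde g)\ge A\mu/(3\kappa).\tag{A11}$$

It remains to choose the parameters. Let $N=\gamma^3n$, let $\lambda>0$ be small, and put $\theta=\min(\lambda,b+a\lambda)>0$. Consider the three choices
$$\begin{array}{llll}
\text{(I)}&A=(n^{3\lambda}N)^{-1/(3+3a)},&\mu=1,&B=\lfloor n^{-\lambda}/A\rfloor;\\[2pt]
\text{(II)}&A=(n^{\lambda}N)^{-1/(2+3a)},&\mu=1,&B=1;\\[2pt]
\text{(III)}&A=n^{-\lambda},&\mu=(n^\lambda N)^{-1/3},&B=1.
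\end{array}$$
In each case, for small $\lambda$ and large $n$,
$$AB\le n^{-\lambda},\qquad n^\lambda NA^{2+3a}\mu^3\le B,\qquad B/(\gamma A^a\mu)\le n^{1/3+2\lambda},$$
so (3) holds. Use (I) for the $L_1$-risk and (III) for the squared risk. For classification, use (III) if $a\le1/3$ and (II) otherwise. Since $\kappa\le n^\lambda$, (A10) and (A11) give the rates in Table 1 up to a factor $n^{-O(\lambda)}$, and $\lambda$ is arbitrarily small. ∎

*Proof of Corollary 1.* For (i), apply (A9) with $\delta=1/60$. Its last term vanishes and $|2p-1|-\delta\ge|2p-1|/2$, which gives the first assertion. For the second, use choice (III) with $A$ replaced by $1/20$ and $\theta=\min(\lambda,b)$. Condition (3) still holds, and $|p-1/2|\ge1/60$ by (A3). Now apply (A10), (A11) and Theorem 1.

For (ii), take any $0<\theta\le b$. Use the construction with $A=1/20$, $\mu=1$, $\rho=\kappa^{-10}$, a single group, $W=0$ and label probability $1/2+A(1/2+S+R)$. The statements of Lemma A1 concerning $z$, $R$ and $S$ are unaffected. Hence $|p-1/2|\ge1/60$ and $\bar g=\mathrm{sign}(z+\rho/2+20z^2)$, and this rule has margin at least $\kappa^{-25}\ge\gamma$ in the features (4). There are no group keys, so the proof of Lemma 3 applies from (A8) onwards. As in (A11), the excess error is at least $1/(60\kappa)$, and $\theta$ is arbitrarily small. ∎

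LEMMA A1. *Under (3), for all large $n$ and all keys, $\mathrm{pr}(\Omega^c)=O\{\kappa\exp(-\kappa)\}$, and the following hold on $\Omega$, with $z=\ell_s(V)$:*

(i) *$|z-\rho S|\le3\rho\kappa^{-4}$ if $k=0$, and $|z|\ge1/2$ if $k\ne0$;*

(ii) *$|R|\le8\mu\rho\kappa^5$;*

(iii) *$|\ell_{s_G}(W)-K|\le1/4$ and $|K|<\kappa^3$.*

*Moreover, under $P_{\mathbf s}$ each of the events $S=1$ and $S=-1$ has probability at least $\mu/\kappa$.*

*Proof.* The bound on $\mathrm{pr}(\Omega^c)$ follows from $\phi(u)\le\exp(-|u|)$ and the tails of $\tau$, $\varepsilon$ and $\varepsilon'$. Part (i) follows from $z=\exp(\tau)(k+\rho\sigma+\varepsilon)$ and (A2).

For (ii), let $k\ne0$. Given $(\sigma,\varepsilon)$, the density of $(V^0_1,\ldots,V^0_\kappa,k)$ is $\Phi(V^0)$. The map from $(V_1^0,\ldots,V_\kappa^0,\tau)$ to $(V_1,\ldots,V_\kappa,z)$ has Jacobian of modulus $\exp(\kappa\tau)|z|$. The posterior probability of $\sigma=j$ given $(V,k,\varepsilon)$ is therefore proportional to $\mathrm{pr}(\sigma=j)\exp\{\Lambda(\tau_j)\}$, where
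$$\tau_j=\log\frac z{k+\rho j+\varepsilon},\qquad\Lambda(t)=-\kappa^5|t|-\kappa t+\log\Phi\{\exp(-t)V\}.$$
The numbers $\tau_{-1},\tau_0,\tau_1$ are within $4\rho$ of each other, and one of them is $\tau$. On the interval that they span, $\Lambda$ has Lipschitz constant at most
$$\kappa^5+\kappa+\exp(4\rho)\kappa(\kappa+1)\le2\kappa^5.$$
Hence $|R|\le(\mu/2)\{\exp(8\rho\kappa^5)-1\}\le8\mu\rho\kappa^5$. It follows that $|AR/\Delta|\le8/\kappa$. Together with $|\ell_{s_G}(W)|\le\kappa(\kappa+1)$, this gives (iii).

Finally, before conditioning on $\Omega$, we have $\mathrm{pr}(k=0\mid\sigma,\varepsilon)=\phi_s(\rho\sigma+\varepsilon)$, where $\phi_s$ is the convolution of $1+\sum_is_i$ copies of $\phi$. This density is symmetric and log-concave with variance $O(\kappa)$, so Chebyshev's inequality gives $\phi_s(0)\ge c\kappa^{-1/2}$ for a constant $c>0$. Its logarithm has Lipschitz constant one. Each of the events $S=\pm1$ therefore has probability at least a constant multiple of $\mu\kappa^{-1/2}$, and at least $\mu/\kappa$ after conditioning on $\Omega$. ∎
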